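\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype,tabularx}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Universality of Lossless Recoding: One Source Yields Every Contribution System up to Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invertible recoding of feature domains can change what each domain contributes to a restricted classifier. We determine how far this can go when the data distribution is fixed in advance. For every continuous source satisfying an explicit generic rank condition, every strictly monotone set function is, up to scale, exactly the coalition gain of the affine classifier after some componentwise bijection. For sources of infinite rank and sufficient dimension, the same holds for every family of finite VC dimension that contains the affine rules. With no rank condition, every inclusion-consistent ranking of the coalitions can still be produced, provided each domain is informative. The profiles that can be approached from every source are exactly the fractionally subadditive ones. A Gaussian source with common class covariance is universal if and only if every two domains are conditionally correlated. For slightly noisy invertible views of one signal no rescaling is needed, and the exponential dimension used for this is necessary. Thus, for a generic source, monotonicity is the only scale-free law of predictive contribution that survives recoding.
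\end{abstract}

\section{Introduction}
A claim that one feature domain complements another usually rests on an ablation. The same kind of classifier is fitted to several subsets of the domains, the accuracies are compared, and the outcome is read as a fact about the data. Each domain, however, can be rewritten by a bijection. This changes no mutual information and no Bayes risk, but a restricted classifier need not be indifferent to it.

Oladunni and Ganiyu-Adewumi \cite{cfd} made this concern precise. Their Complementary Feature Domains (CFD) framework collects the marginal value of each domain in each context into a contribution system. They give a four-point example in which a bijection changes this system, and they bound the change by a distance between sets of attainable decisions. The example shows that the system as a whole is not invariant. It leaves open whether some part of it is. The order of the domains, the identity of the best pair, or the presence of synergy might still be dictated by the source.

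Earlier work does not decide this. Usable information can be created by preprocessing \cite{xu}, and invertible encoders can be trained to degrade a linear evaluation \cite{tschannen}. Lee and Kondor study probe families that are stable under affine reparameterization \cite{lee}. These works concern one representation at a time. For coalitions, the closest result is that of Cover and Van Campenhout: every inclusion-consistent ranking of feature subsets is the ranking by Bayes error of some distribution \cite{cvc}. Van Campenhout extended this to the error values \cite{vc80}. There the distribution is built after the ranking is chosen, and different rankings come from sources with different information content.

We hold the source and all of its information fixed, and ask: \emph{which contribution systems can be produced from one given source by recoding alone?} The difficulty is that each map sees only its own domain, has no access to the label, and must discard nothing, while the maps together must control exponentially many optima.

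Our main result is that, up to scale, a generic source produces all of them. For every strictly monotone set function $v$ with $v(\varnothing)=0$ and every sufficiently small $\delta>0$, there is a componentwise bijection $g$ with
\begin{equation}
V^*_{g\Phi,\A}(S)=\tfrac12+\tfrac{\delta}{2}\,v(S)\quad\text{for every }S.
\label{eq:main}
\end{equation}
Theorem~\ref{thm:main} proves this for affine classifiers in any dimension, and for richer families of finite VC dimension in sufficient dimension. Theorem~\ref{thm:xos} identifies exactly what can be produced from \emph{every} source, generic or not; this includes every ranking. Theorem~\ref{thm:gauss} classifies Gaussian sources. Theorem~\ref{thm:full} removes the factor $\delta$ in the setting that motivates CFD, where the domains are transforms of one signal.

\section{Contribution Systems and Interaction Rank}
A \emph{source} consists of a label $Y\in\{\pm1\}$ and a system $\Phi$ of $m\ge2$ domains $D_i\in\R^{d_i}$. We require that $(D_1,\ldots,D_m)$ have a Lebesgue density and that no $D_i$ be independent of $Y$. Let $\mu_i$ be the law of $D_i$, let $P_\pm$ be the two class-conditional laws, and put
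\begin{equation}
\nu=\tfrac12(P_+-P_-).
\end{equation}
This measure has total mass zero and is absolutely continuous with respect to $\bigotimes_i\mu_i$.

A \emph{recoding} $g$ is a tuple of Borel bijections $g_i$ of $\R^{d_i}$. A \emph{channel} $K$ is a tuple of Markov kernels $K_i$ on $\R^{d_i}$, applied independently. We write $g\nu$ and $K\nu$ for the image measures. Any two nonatomic probability measures on standard Borel spaces are related by a Borel bijection \cite[Thm.~17.41]{kechris}. A preliminary recoding can therefore make each $\mu_i$ uniform on a cube, and the joint law still has a density. So we assume that the density of each $\mu_i$ is bounded below by a positive constant on some ball. This is a restriction only where we assert that a recoding preserves the $\mu_i$.

Let $\cL_S$ be the affine rules on coalition $S$, that is, the $\pm1$ indicators of open or closed halfspaces together with the constants. Fixing some inputs of an affine rule leaves an affine rule. A realization family $\A=(\A_S)$ is \emph{admissible} if each $\A_S$ is a class of Borel $\pm1$ rules on $S$ that has finite VC dimension and contains $\cL_S$. Polynomial classifiers of fixed degree and ReLU networks of bounded size are examples.

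For a signed measure $\lambda$ of total mass zero, define the \emph{gain}
\begin{equation}
G_\A[\lambda](S)=\sup_{a\in\A_S}\int a\,d\lambda .
\end{equation}
Our utility is balanced accuracy, which is ordinary accuracy when the classes are equally likely. The coalition value of \cite{cfd} is then
\begin{equation}
V^*_{g\Phi,\A}(S)=\tfrac12+\tfrac12G_\A[g\nu](S),
\end{equation}
and the contribution system is the array of increments $V^*(S\cup\{i\})-V^*(S)$. Prescribing that array is the same as prescribing the gain. Let $\|\cdot\|$ be the total variation norm and $\lambda_S$ the marginal on $S$. The gain is positively homogeneous and $1$-Lipschitz in $\lambda$, and
\begin{equation}
G_\cL[\lambda](S)\le G_\A[\lambda](S)\le\|\lambda_S\|.
\label{eq:sandwich}
\end{equation}

A \emph{profile} is a function $v:2^{[m]}\to\R$ with $v(\varnothing)=0$. It is \emph{strictly monotone} if $v(S)<v(T)$ whenever $S\subsetneq T$. Gains are monotone whenever the learner may ignore a domain. We call $v$ \emph{reachable} from a source if for each $\eps>0$ there are a recoding $g$ and $\delta>0$ with $\|G_\cL[g\nu]-\delta v\|_\infty\le\eps\delta$.

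The \emph{partition rank} \cite{naslund} of a real multilinear form in variables $(x_i)_{i\in T}$ is the least number of terms $\beta(x_A)\gamma(x_{T\setminus A})$ that sum to it. Here $\beta,\gamma$ are multilinear, and the set $\varnothing\ne A\subsetneq T$ may vary with the term. For $|T|\ge2$, let $r(T)$ be the supremum of the partition rank of
\begin{equation}
(\psi_i)_{i\in T}\longmapsto\int\prod_{i\in T}\psi_i(x_i)\,d\nu(x)
\label{eq:form}
\end{equation}
over finite-dimensional spaces of bounded Borel functions. The \emph{interaction rank} of the source is $r=\min_{|T|\ge2}r(T)$. It is unchanged by recoding. A small value means that the class difference on some coalition separates into a few products, as it does under conditional independence.

\section{Simulation Under Restricted Realization}
We first show that a restricted family cannot tell a suitable bijection from a noisy channel. The interval construction is the classical approximation of Markov operators by invertible maps \cite{brown}. We need it uniformly over the family and continuously in the channel.

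\begin{lemma}[Bijections imitate channels]\label{lem:bij}
Fix an admissible $\A$, a number $\eps>0$, and nonatomic laws $\mu_i'$ on $\R^{d_i}$. To each channel with $K_i\mu_i=\mu_i'$ one can assign a recoding $g^K$ with $g^K_i\mu_i=\mu_i'$ and
\begin{equation}
\Big|\int a\,d(g^K\nu)-\int a\,d(K\nu)\Big|\le\eps
\label{eq:bij}
\end{equation}
for all rules $a$ of $\A$. Moreover, $g^K\nu$ is a continuous function, in total variation, of finitely many numbers $\int_IK_i(x,I')\,d\mu_i(x)$, where the sets $I,I'$ do not depend on $K$.
\end{lemma}
\begin{proof}
Use Borel bijections to identify every $\mu_i$ and $\mu_i'$ with Lebesgue measure on $[0,1)$. Then $\nu$ has a density $f$. Choose a dyadic step function $f'$ with $\|f-f'\|_1\le\eps/4$, and $M>\|f'\|_\infty$. A class of finite VC dimension is totally bounded in $L^1$ \cite{dudley}. Hence there is a finer dyadic partition $I_1,\ldots,I_n$ such that each rule $a$ is within $\eps/(4M)$ in $L^1$ of a function $a'$ that is constant on the product cells.

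Let $p^i_{kl}=\int_{I_k}K_i(x,I_l)\,dx$. All row and column sums equal $1/n$. Cut each input interval $I_k$ into consecutive half-open pieces of lengths $p^i_{k1},\ldots,p^i_{kn}$. Cut each output interval $I_l$ into pieces of lengths $p^i_{1l},\ldots,p^i_{nl}$. Let $g^K_i$ translate the input piece $(k,l)$ onto the output piece $(k,l)$. This is a measure-preserving bijection.

The images of $f'$ under $g^K$ and under $K$ give the same mass to every product cell, so $a'$ has the same integral against both. Both images have density bounded by $M$, and both maps are $L^1$ contractions. Replacing $a'$ by $a$ and $f'$ by $f$ therefore costs at most $\eps/2$ on each side. This proves \eqref{eq:bij}. The endpoints of the pieces are continuous in the $p^i_{kl}$, and translation is continuous in $L^1$. This proves the last assertion.
\end{proof}

It remains to learn what channels can do. The next lemma is a real version of a known principle: a form of high rank cannot vanish on a large variety. It goes back to Schmidt \cite{schmidt}; see \cite{baily,chen} for recent work. We include a short proof of the version we use.

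\begin{lemma}[Solving lower-order constraints]\label{lem:rank}
Let $\omega$ be a multilinear form on finite-dimensional real spaces $F_1,\ldots,F_k$. Let $\beta_1,\ldots,\beta_s$ be multilinear forms, where $\beta_j$ has variables indexed by $\varnothing\ne A_j\subsetneq[k]$. If the partition rank of $\omega$ exceeds $\sum_j(2^{|A_j|}-1)$, then $\omega$ is nonzero at some common zero of the $\beta_j$.
\end{lemma}
\begin{proof}
Let $Z_i\subseteq F_1\times\cdots\times F_i$ be the common zero set of the $\beta_j$ with $\max A_j\le i$. We claim that, in some open set $O_i$ meeting $Z_i$, the set $Z_i$ is cut out by a subfamily of these forms whose differentials are independent on $Z_i\cap O_i$.

This is trivial for $i=0$. Given $O_{i-1}$, choose $x\in Z_{i-1}\cap O_{i-1}$ to maximize the dimension of the span of the functionals $\beta_j(x,\cdot)$ on $F_i$ with $\max A_j=i$. Select a basis among them. It stays independent on a neighborhood $O'\subseteq O_{i-1}$ of $x$. By maximality, it remains a basis at each point of $Z_{i-1}\cap O'$. Add the selected forms to the subfamily and put $O_i=O'\times F_i$. The differentials are independent because the Jacobian is block triangular, and $(x,0)\in Z_i\cap O_i$. This proves the claim.

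Suppose that $\omega$ vanishes on $Z_k$. Near a point $x^0\in Z_k\cap O_k$, the selected forms are part of a coordinate system. So Hadamard's lemma gives $\omega=\sum_j\beta_jH_j$ there, with smooth $H_j$. Differentiate at $x^0$ once in each direction $y_i\in F_i$. Writing $\partial_A=\prod_{i\in A}\partial_{y_i}$, we obtain
\[
\omega(y)=\sum_j\sum_{\varnothing\ne A\subseteq A_j}
\partial_A\beta_j(x^0)\,\partial_{[k]\setminus A}H_j(x^0).
\]
The term $A=\varnothing$ is absent because $\beta_j(x^0)=0$. Each remaining term is a multilinear form in $y_A$ times one in $y_{[k]\setminus A}$. This contradicts the rank assumption.
\end{proof}

Call a signed measure \emph{elementary} if it has the form
\begin{equation}
\bigotimes_{i\in T}h_i\otimes\bigotimes_{k\notin T}\mu_k,
\label{eq:elem}
\end{equation}
where $T\ne\varnothing$, and each $h_i$ has total mass zero and bounded density with respect to $\mu_i$. Its marginal on $S$ vanishes unless $T\subseteq S$.

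\begin{proposition}[Independent control of interactions]\label{prop:control}
Let $\lambda^1,\ldots,\lambda^n$ be elementary, and suppose $r\ge(n+3)^m$. For all $c$ in a neighborhood of $0\in\R^n$ there is a channel $K^c$, with each kernel affine in $c$, such that
\[
K^c_i\mu_i=\mu_i,\qquad K^c\nu=\sum_jc_j\lambda^j .
\]
\end{proposition}
\begin{proof}
We first find bounded functions $\psi_{i1},\ldots,\psi_{in}$ of $\mu_i$-mean zero for which all the moments
\[
M(U,\alpha)=\int\prod_{i\in U}\psi_{i\alpha_i}\,d\nu,
\qquad U\ne\varnothing,\ \alpha\in[n]^U,
\]
take prescribed values. Start with all functions zero, and treat the pairs $(T,\alpha)$ in order of nondecreasing $|T|$.

At step $(T,\alpha)$ we add a bounded mean-zero function $\chi_i$ to $\psi_{i\alpha_i}$ for each $i\in T$. We require $\int\prod_{i\in T}\chi_i\,d\nu\ne0$, and
\begin{equation}
\int\prod_{i\in A}\chi_i\prod_{k\notin A}f_k\,d\nu=0
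\label{eq:constraints}
\end{equation}
for all $\varnothing\ne A\subsetneq T$ and all choices of $f_k$ among $1$ and the current $\psi_{k1},\ldots,\psi_{kn}$. If $T=\{i\}$, center any bounded function whose integral against $\nu_{\{i\}}\ne0$ is nonzero. If $|T|\ge2$, apply Lemma~\ref{lem:rank}. Including the mean-zero constraints, the sum in that lemma is at most
\begin{multline*}
m+\sum_{A\subseteq[m]}(2^{|A|}-1)(n+1)^{m-|A|}\\
=m+(n+3)^m-(n+2)^m<(n+3)^m.
\end{multline*}
By \eqref{eq:constraints}, the step changes $M(U,\alpha')$ only if $U\supseteq T$ and $\alpha'$ extends $\alpha$. No moment treated earlier is affected. Rescaling one $\chi_i$ gives $M(T,\alpha)$ its prescribed value.

Now let $\lambda^j$ have coalition $T_j$ and factors $h_{ij}$. Prescribe $M(U,\alpha)=1$ when $U=T_j$ and $\alpha\equiv j$ for some $j$, and $M(U,\alpha)=0$ otherwise. Put
\[
K^c_i(x,\cdot)=\mu_i+\sum_{j:\,i\in T_j}t_{ij}\psi_{ij}(x)\,h_{ij},
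\]
where $t_{ij}=c_jt^{1-|T_j|}$ for $i=\min T_j$ and $t_{ij}=t$ otherwise. For small fixed $t>0$ and small $c$, these are Markov kernels, and they preserve $\mu_i$. Expand their product and integrate against $\nu$. The constant term vanishes since $\nu$ has mass zero, and the prescribed moments leave exactly $\sum_jc_j\lambda^j$.
\end{proof}

\section{Contribution Profiles and Universality}
Proposition~\ref{prop:control} controls the class difference, whereas the gain is a supremum over rules. We give two constructions for which this supremum can be computed. In the first, a hyperplane can exploit only one interaction at a time.

\begin{lemma}[Affine witness]\label{lem:aff}
For $0<\eps<1$ there are elementary measures $\lambda^T$, one on each nonempty coalition $T$, such that $G_\cL[\lambda^T](S)=\mathbf 1\{T\subseteq S\}$ and
\[
\Big\|G_\cL\Big[\sum_Tu(T)\lambda^T\Big]-u\Big\|_\infty\le\eps
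\]
for every monotone profile $u$ with values in $[0,1]$.
\end{lemma}
\begin{proof}
Translate so that the density of $\mu_i$ is bounded below near $0$. Fix a nonzero measure $h_i$ of mass zero with bounded density on the unit ball. Let $h_i^\eta$ be its image under $x\mapsto\eta x$. The affine gain $\kappa_T$ of $\bigotimes_{i\in T}h_i^\eta$ on $T$ does not depend on $\eta$. It is positive by the Cram\'er--Wold theorem. For small $\eta$, the measure
\[
\lambda^T=\kappa_T^{-1}\bigotimes_{i\in T}h_i^\eta\otimes\bigotimes_{k\notin T}\mu_k
\]
is elementary. Conditioning on the inputs outside $T$ shows that its gain is $\mathbf 1\{T\subseteq S\}$.

We claim that, for small $\eta$, each affine rule $a$ satisfies $|\int a\,d\lambda^T|>2^{-m}\eps$ for at most one $T$. Suppose the inequality holds, and let $a$ have weight blocks $w_1,\ldots,w_m$ and threshold $b$. Then $w_i\ne0$ for $i\in T$. Fix $i\in T$ and $k\ne i$ with $w_k\ne0$. Integration over $x_i$ gives zero unless
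\[
\Big|\sum_{l\ne i}\langle w_l,x_l\rangle-b\Big|\le\eta|w_i|.
\]
With the other inputs fixed, this confines $x_k$ to a slab of half-width $\eta|w_i|/|w_k|$. The finite, absolutely continuous measures $|h_k|$ and $\mu_k$ give uniformly small mass to thin slabs. Hence, for some $C\ge1$ independent of $\eta$, $a$ and $T$,
\[
|w_k|\le C|w_i|\ \ (k\in T),\qquad |w_k|\le C\eta|w_i|\ \ (k\notin T).
\]
If $\eta<C^{-2}$, it follows that $T=\{k:|w_k|\ge\max_l|w_l|/C\}$. This proves the claim.

A rule on $S$ has integral zero against $\lambda^T$ unless $T\subseteq S$. By the claim, it earns at most $\max_{T\subseteq S}u(T)+\eps=u(S)+\eps$. Rules that are nearly optimal for $\lambda^S$ give the lower bound $u(S)-\eps$.
\end{proof}

In the second construction an affine rule is nearly Bayes optimal on every coalition, so richer families gain almost nothing more. It adapts additive secret sharing for general access structures \cite{benaloh}. Fractional access functions are treated in \cite{farras}.

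\begin{lemma}[Witness for all families]\label{lem:share}
Let $d_i\ge2^{m-1}$ for all $i$, and let $\eps>0$. There are finitely many laws $\pi_{i,z}$, with bounded density with respect to $\mu_i$, with the following property. For each monotone profile $u$ with values in $[0,1]$, there are mixtures $Q^u_\pm$ of the products $\bigotimes_i\pi_{i,z_i}$, with weights continuous in $u$, such that $\lambda^u=(Q^u_+-Q^u_-)/2$ satisfies
\[
u\le G_\A[\lambda^u]\le u+\eps
\]
for every admissible $\A$.
\end{lemma}
\begin{proof}
Give domain $i$ one coordinate $W_{i,T}$ for each $T\ni i$, and set any others to zero. To define $Q_y^u$, draw $\Theta$ uniformly from $[0,1]$. Put $B_T=y$ if $\Theta<u(T)$, and $B_T=1$ otherwise. For $i\in T\setminus\{\min T\}$, draw the $W_{i,T}$ independently and uniformly from $[N]$. Choose the remaining share so that $\sum_{i\in T}W_{i,T}=B_T$. The sign of $\sum_{i\in S}W_{i,S}$ is an affine rule on $S$ that earns $u(S)$.

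Suppose $T\not\subseteq S$. If $\min T\notin S$, the shares of $T$ seen by $S$ do not depend on $B_T$. Otherwise, changing $B_T$ has the same effect on them as shifting an unseen uniform share by $2$. This moves their law by at most $4/N$ in norm. So resetting $B_T=1$ for all $T\not\subseteq S$ moves $\lambda_S^u$ by at most $2^{m+2}/N$. After this reset, the two class laws agree on the event $\Theta\ge u(S)$, by monotonicity. Thus $\|\lambda^u_S\|\le u(S)+\eps$ for large $N$.

Finally, add to each domain independent noise, uniform on a ball of radius $1/(2m)$. Then scale and translate domain $i$ into a ball on which the density of $\mu_i$ is bounded below. The affine rules above survive, and marginal norms do not increase. Let $\pi_{i,z}$ be the resulting law when domain $i$ holds the share vector $z$. The law of $(B_T)_T$ is continuous in $u$, and \eqref{eq:sandwich} completes the proof.
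\end{proof}

\begin{theorem}[Universality of lossless recoding]\label{thm:main}
Fix a source and a strictly monotone profile $v$. Assume one of the following:
\begin{enumerate}
\item[(a)] $r\ge(2^m+2)^m$, and $\A=\cL$;
\item[(b)] $r=\infty$, every $d_i\ge2^{m-1}$, and $\A$ is admissible.
\end{enumerate}
There is $\delta_0>0$, depending only on the source and $v$, such that for each $0<\delta\le\delta_0$ some recoding $g$ satisfies
\[
G_\A[g\nu]=\delta v,\qquad g_i\mu_i=\mu_i\ \text{ for all }i .
\]
\end{theorem}
\begin{proof}
Rescale so that $v([m])=1/2$. Choose $\eps>0$ such that all profiles in $\mathcal U=\{u:\|u-v\|_\infty\le2\eps\}$ are monotone with values in $[0,1]$. In both cases there are fixed elementary measures $\lambda^1,\ldots,\lambda^n$ and a continuous map $c:\mathcal U\to\R^n$ with
\begin{equation}
\Big\|G_\A\Big[\sum_jc_j(u)\lambda^j\Big]-u\Big\|_\infty\le\eps .
\label{eq:witness}
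\end{equation}
In case (a) this is Lemma~\ref{lem:aff}, with $n=2^m-1$. In case (b), substitute $\pi_{i,z}=\mu_i+(\pi_{i,z}-\mu_i)$ in Lemma~\ref{lem:share} and expand. The coefficient of $\bigotimes_i\mu_i$ is the total mass of $\lambda^u$, which is zero, and the other terms are elementary.

In both cases $r\ge(n+3)^m$. Since $\mathcal U$ is compact, Proposition~\ref{prop:control} supplies the channel $K^{\delta c(u)}$ for all $u\in\mathcal U$ and all $\delta$ up to some $\delta_0>0$. Nothing so far depends on $\A$. Apply Lemma~\ref{lem:bij} with error $\delta\eps$ to get recodings $g^u$ that preserve every $\mu_i$. The map
\[
\Psi(u)=\delta^{-1}G_\A[g^u\nu]
\]
is continuous, and $\|\Psi(u)-u\|_\infty\le2\eps$ by \eqref{eq:witness}. Hence $u\mapsto v+u-\Psi(u)$ maps $\mathcal U$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(u)=v$.
\end{proof}

This is \eqref{eq:main}. Monotone profiles with ties are limits of strictly monotone ones. So every continuous homogeneous weak inequality among gains that holds for all recodings of such a source already follows from monotonicity. The transition studied in \cite{cfd} is not subject even to that constraint. Every profile is a difference of two strictly monotone ones, and hence is, up to scale, the change in coalition utility between two encodings of the source.

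If recodings may raise dimension, the condition on $d_i$ in (b) is met by a preliminary Borel bijection. The effect also does not depend on discontinuities. Suppose that $d_i\ge2$ and that $\mu_i$ is a diffeomorphic image of the uniform law on an open cube, as finite nondegenerate Gaussian mixtures are. Every measure-preserving map of such a cube is a limit in measure of measure-preserving diffeomorphisms \cite{brenier}. Convergence in measure of measure-preserving bijections gives $L^1$ convergence of the transported densities. Thus \eqref{eq:main} then holds to any desired precision with diffeomorphisms $g_i$.

\section{Relation to Existing Universality Results}
Table~\ref{tab:position} compares what is fixed and what is constructed in each result.

\begin{table}[t]
\caption{What is fixed, and what can then be produced.}
\label{tab:position}
\centering
\footnotesize
\begin{tabularx}{\columnwidth}{@{}p{0.2\columnwidth}p{0.27\columnwidth}X@{}}
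\toprule
Result & Source & Outcome\\
\midrule
CFD \cite{cfd} & One XOR example & One change of affine contributions\\
\cite{cvc,vc80} & Built for each outcome & Arbitrary monotone Bayes errors\\
Theorem~\ref{thm:main} & Any of high rank & Every strictly monotone gain, up to scale\\
Theorem~\ref{thm:xos} & Any & Every ranking and, in the limit, every XOS gain\\
Theorem~\ref{thm:full} & Noisy views of one signal & Every monotone gain, approximately, at full scale\\
\bottomrule
\end{tabularx}
\end{table}

The algebraic antecedent of Proposition~\ref{prop:control} is the theorem that a tensor of high strength specializes to every small tensor \cite{kz,bdde}. Our argument applies that idea over the reals to all marginals of one measure at once, and then converts the linear substitutions into channels and bijections. In contrast with \cite{cvc,vc80}, all the systems in Theorem~\ref{thm:main} have the same mutual informations and the same Bayes risks on every coalition. They also agree on every information decomposition that is invariant under relabeling the values of each domain.

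\section{Profiles Reachable From Every Source}
Some rank condition is necessary. Suppose that disjoint coalitions $A,B$ are independent given $Y$, a property that survives recoding. Then
\[
\nu_{A\cup B}=\nu_A\otimes(P_+)_B+(P_-)_A\otimes\nu_B .
\]
Conditioning on one group of inputs in each term shows that $G=G_\cL[g\nu]$ satisfies
\begin{equation}
G(A\cup B)\le G(A)+G(B)\quad\text{for every }g.
\label{eq:subadd}
\end{equation}
Even so, much freedom remains. A profile is \emph{XOS} if
\begin{equation}
v(S)=\max_{1\le j\le J}\sum_{i\in S}c_{ij},\qquad c_{ij}\ge0 .
\label{eq:xos}
\end{equation}
These are the fractionally subadditive valuations \cite{feige}. They include all monotone submodular profiles.

\begin{theorem}[The common cone of all sources]\label{thm:xos}
A profile is reachable from every source if and only if it is XOS.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $v$ be as in \eqref{eq:xos}. We first build a finitely supported measure on the first coordinates of the domains. Choose reals $\alpha_j$ with $1,\alpha_1,\ldots,\alpha_J$ linearly independent over $\mathbb Q$. Let $\rho$ be uniform on $[N]$, let $L_j=\alpha_j+\{-mN,\ldots,mN\}$, and let $\mathsf e_z$ be the unit mass at $z$. For $0<\eta<1/2$ put
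\begin{align*}
h_i&=\tfrac12\sum_jc_{ij}\sum_{z\in L_j}(\mathsf e_{z+\eta}-\mathsf e_{z-\eta}),\\
\lambda&=\sum_ih_i\otimes\bigotimes_{k\ne i}\rho .
\end{align*}
Consider an affine rule $a$ on $S$ with weights $w\in\R^m$ and threshold $b$. Let the $X_k$ be independent with law $\rho$. If $w_i\ne0$, the rule changes sign in its $i$th input at
\[
\theta_i=\Big(b-\sum_{k\ne i}w_kX_k\Big)\Big/w_i .
\]
Let $p_{ij}$ be the probability that $\theta_i$ is within $\eta$ of $L_j$, with $p_{ij}=0$ if $w_i=0$. Then
\begin{equation}
\int a\,d\lambda\le\sum_{i\in S}\sum_jc_{ij}p_{ij}.
\label{eq:dipole}
\end{equation}
For $w=\mathbf 1_S$ and $b=\alpha_j$, each $\theta_i$ with $i\in S$ lies in $L_j$, and no pair of point masses contributes negatively. Hence $G_\cL[\lambda]\ge v$.

Suppose $p_{ij}>1/N$. For each $k\ne i$, the event defining $p_{ij}$ contains two grid points that differ only in coordinate $k$. Subtracting the two values of $\theta_i$ shows that $w_k/w_i$ is within $2\eta$ of a fraction $p/q$ with $|p|\le2mN$ and $1\le q<N$. Substitute these estimates into one value of $\theta_i$. It follows that $(w,b)/w_i$ is within $O(mN\eta)$ of a finite set
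\[
\mathcal F_j\subset(\mathbb Q^m\setminus\{0\})\times(\alpha_j+\mathbb Q)
\]
that does not depend on $\eta$ or on the rule. For $j\ne j'$, no vector of $\mathcal F_j$ is proportional to one of $\mathcal F_{j'}$: the ratio would be rational, contradicting the choice of the $\alpha_j$. So for small $\eta$, all pairs with $p_{ij}>1/N$ have the same $j$. By \eqref{eq:dipole},
\begin{equation}
v\le G_\cL[\lambda]\le v+N^{-1}\sum_{i,j}c_{ij}.
\label{eq:xosbound}
\end{equation}

Convolve each domain with uniform noise on a small ball of $\R^{d_i}$. The gain does not increase, since translates of affine rules are affine. It does not decrease, since each of the finitely many affine dichotomies of the support has a positive margin. Write $\rho_i,h_i,\lambda$ for the smoothed measures.

Choose bounded $\psi_i$ with $\int\psi_i(x_i)\,d\nu=1$, and absolutely continuous laws $\sigma_i$ with $|h_i|\le C\sigma_i$ for some $C$. For small $\delta$,
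\[
K_i(x,\cdot)=(1-\sqrt\delta)\rho_i+\sqrt\delta\,\sigma_i+\delta\psi_i(x)h_i
\]
is a Markov kernel. Since $\nu$ has mass zero, expanding the product gives $\|\delta^{-1}K\nu-\lambda\|\to0$ as $\delta\to0$. Lemma~\ref{lem:bij} and \eqref{eq:xosbound}, with $N$ large, show that $v$ is reachable.

\emph{Necessity.} Take equally likely classes and conditionally independent Gaussian domains with a small mean shift. After any recoding, the class laws have the form $\bigotimes_i(\mu_i\pm\nu_i)$ with $\|\nu_i\|\le\gamma$. Here $\gamma\le1$ tends to zero with the shift. The recoded class difference is
\[
\sum_{|U|\text{ odd}}\ \bigotimes_{i\in U}\nu_i\otimes\bigotimes_{k\notin U}\mu_k .
\]
Let $G$ be its affine gain, and let $c_i(a)$ be the integral of $a$ against the term $U=\{i\}$. For a term with $|U|\ge3$, integrate first over one input in $U$. This bounds its contribution by $\gamma^2\|G\|_\infty$. Hence $G$ is within $2^m\gamma^2\|G\|_\infty$ of
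\[
\widetilde G(S)=\sup_{a\in\cL_S}\sum_{i\in S}c_i(a).
\]
This profile is monotone, because $c_i(a)=0$ when $a$ ignores domain $i$. Averaging over the inputs outside $S$ shows that the supremum is unchanged if $a$ ranges over $\cL_{[m]}$. Together these facts give
\[
\widetilde G(S)=\sup_{a\in\cL_{[m]}}\sum_{i\in S}\max\{c_i(a),0\}.
\]
Keeping one limiting maximizer for each $S$ shows that $\widetilde G$ is XOS. So a profile $v$ reachable from this source is at distance at most $2^m\gamma^2\|v\|_\infty$ from the XOS cone. That cone is closed, since \eqref{eq:xos} needs at most $2^m$ clauses, with weights at most $v([m])$. Let $\gamma\to0$.
\end{proof}

\begin{corollary}[Every source has every ranking]\label{cor:rank}
List the nonempty coalitions as $S_1,\ldots,S_n$, so that each comes after its nonempty proper subsets. For every source there is a recoding with
\[
V^*_{g\Phi,\cL}(S_1)<\cdots<V^*_{g\Phi,\cL}(S_n).
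\]
If $r\ge(2^m+2)^m$, the same holds for every admissible family, in all dimensions $d_i$.
\end{corollary}
\begin{proof}
Put $v(S_j)=1+j/(mn)$, and let clause $j$ spread the weight $v(S_j)$ evenly over $S_j$. On a superset $S$ of $S_j$, the clause gives $v(S_j)\le v(S)$. On any other set it gives at most $(1-1/m)(1+1/m)<1$. So $v$ is XOS, and Theorem~\ref{thm:xos} applies.

For the second statement take $\lambda=\sum_jt^{n-j}\lambda^{S_j}$, using Lemma~\ref{lem:aff}. Only subsets of $S_j$ contribute to the marginal on $S_j$. By \eqref{eq:sandwich}, $G_\A[\lambda](S_j)$ has exact order $t^{n-j}$ as $t\to0$. Fix a small $t$, and apply Proposition~\ref{prop:control} and Lemma~\ref{lem:bij} to a small multiple of $\lambda$.
\end{proof}

Thus the whole Cover--Van Campenhout phenomenon occurs among the lossless encodings of any one source, even a naive Bayes source with identically distributed scalar features.

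\section{Generic and Gaussian Sources}
The rank hypothesis can be verified by a finite test.

\begin{lemma}[Diagonal test]\label{lem:diag}
Let $\psi_{i1},\ldots,\psi_{in}$, $i\in T$, be bounded complex functions. Put $M(l)=\int\prod_{i\in T}\psi_{il_i}\,d\nu$ for $l\in[n]^T$. Suppose that, for each constant $l$, $|M(l)|$ exceeds the sum of $|M(l')|$ over all nonconstant $l'$. Then $r(T)\ge n$.
\end{lemma}
\begin{proof}
Otherwise \eqref{eq:form} is a sum of fewer than $n$ products on the spans of the real and imaginary parts, and the identity extends to complex arguments. Fix $k\in T$, and substitute $\sum_jz_j\psi_{ij}$ in each argument $i\ne k$. In each product, the factor that omits argument $k$ becomes a homogeneous polynomial of positive degree in $z\in\mathbb C^n$. These fewer than $n$ polynomials have a common zero $z\ne0$. Normalize it so that $\|z\|_\infty=|z_j|=1$, and put $\psi_{kj}$ in argument $k$. The form then vanishes. But its expansion has one diagonal term, of modulus $|M(j,\ldots,j)|$, which the other terms cannot cancel.
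\end{proof}

\begin{corollary}[Genericity]
Fix the class prior and metrize sources by total variation. For each $n$, the sources with $r\ge n$ contain a dense open set. The sources with $r=\infty$ therefore form a residual set.
\end{corollary}
\begin{proof}
Choose small disjoint balls $B_{i1},\ldots,B_{in}$ in each domain. Condition both class laws on avoiding all these balls. Then mix into $P_+$ a small uniform mass on each $\prod_iB_{ij}$. This is a small change in total variation. The indicators of the balls now give a diagonal array with positive diagonal for every $T$. The hypothesis of Lemma~\ref{lem:diag} is an open condition.
\end{proof}

Now let $P_\pm=\mathcal N(\pm\theta,\Sigma)$, with $\Sigma$ positive definite and every block $\theta_i$ nonzero. Join domains $i$ and $k$ by an edge if the block $\Sigma_{ik}$ is nonzero. The profile $\mathbf 1\{T\subseteq S\}$ describes pure complementarity: the domains in $T$ are useful together and useless otherwise.

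\begin{theorem}[Gaussian classification]\label{thm:gauss}
For $|T|\ge2$ the following are equivalent:
\begin{enumerate}
\item[(i)] $T$ induces a connected subgraph;
\item[(ii)] $r(T)=\infty$;
\item[(iii)] the profile $\mathbf 1\{T\subseteq S\}$ is reachable.
\end{enumerate}
All monotone profiles are reachable if and only if the graph is complete, in which case $r=\infty$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Project each domain in $T$ onto a generic direction. The resulting vector $X$ has class means $\pm\vartheta\ne0$ and a covariance $C$ with the same graph. We have
\begin{equation}
\int e^{\mathrm i\langle t,X\rangle}d\nu=\mathrm i\sin\langle t,\vartheta\rangle\,e^{-t^\top Ct/2}.
\label{eq:char}
\end{equation}
We claim that changing the diagonal of $C$ gives a positive semidefinite matrix $Q$ whose kernel is spanned by a vector $x$ with no zero entry.

Call one vertex $1$. Let $c$ be the rest of its column of $C$, and let $B$ be the off-diagonal part of the remaining block. For a small positive diagonal matrix $E$, the matrix $H=E^{-1}+B$ is positive definite. Then
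\[
Q=\begin{pmatrix}c^\top H^{-1}c&c^\top\\ c&H\end{pmatrix}
\]
is positive semidefinite, with kernel spanned by $x=(1,-H^{-1}c)$. The $i$th entry of $H^{-1}c=\sum_{p\ge0}(-EB)^pEc$ is a power series in the entries of $E$, with terms indexed by walks from $i$ to $1$. A shortest path has no chords, so no other walk produces its monomial. Hence none of these series vanishes identically, and a generic small $E$ proves the claim.

Choose $t^0$ with $\langle t^0,\vartheta\rangle=\pi/2$. For $l\in[n]^T$ put $y=(l_ix_i)_{i\in T}$ and $t=t^0+sy$. The difference $t^\top Ct-s^2y^\top Qy$ is a sum of functions of the separate indices $l_i$. So after rescaling the exponentials, \eqref{eq:char} gives the array
\[
M(l)=\cos\big(s\langle y,\vartheta\rangle\big)\,e^{-s^2y^\top Qy/2}.
\]
Here $y^\top Qy=0$ exactly when $l$ is constant. Let $s\to\infty$ with $s\langle x,\vartheta\rangle\in2\pi\mathbb Z$. The diagonal entries equal $1$ and the others tend to $0$. Lemma~\ref{lem:diag} gives $r(T)\ge n$ for every $n$.

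(ii)$\Rightarrow$(iii). By Lemma~\ref{lem:rank}, there are bounded mean-zero $\psi_i$ for which $\int\prod_{i\in U}\psi_i\,d\nu$ is zero for $U\subsetneq T$ and positive for $U=T$. Take $h_i^\eta$ from Lemma~\ref{lem:aff} and a small $t>0$. Use the kernels $\mu_i+t\psi_i(x)h_i^\eta$ on $T$ and the constant kernels $\mu_k$ elsewhere. They map $\nu$ to a positive multiple of $\lambda^T$. Apply Lemma~\ref{lem:bij}.

(iii)$\Rightarrow$(i). A disconnected $T$ splits into two conditionally independent parts, and \eqref{eq:subadd} excludes the profile.

If the graph is complete, then $r=\infty$ and Theorem~\ref{thm:main} applies. Otherwise (iii) fails for a missing edge.
\end{proof}

For example, let $D_i=Y+\xi_i$, where the $\xi_i$ are jointly Gaussian, independent of $Y$, with unit variances and a common correlation in $(0,1)$. The domains are exchangeable, redundant measurements. However small the correlation, they can be recoded to display any pattern of complementarity to an affine learner.

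\section{Recoding at Full Scale}
No recoding raises a gain above its Bayes value $\|\nu_S\|$, so a scale factor is needed in general. It disappears when the domains are nearly lossless views of one signal, such as its time, frequency and time--frequency coordinates.

\begin{theorem}[Views of one signal]\label{thm:full}
Let $Z$ be a nonatomic random vector, and let $Y=\tau(Z)$ take both signs with positive probability. Let $D_i=\phi_i(Z)+\sigma\xi_i$, where $\phi_i$ is a Borel injection into $\R^{d_i}$, $d_i\ge2^{m-1}$, and the $\xi_i$ are standard Gaussian vectors independent of each other and of $Z$. Let $v$ be a monotone profile with values in $[0,1]$, and let $\eps>0$. For all sufficiently small $\sigma>0$, every admissible $\A$ has a recoding with
\[
\|G_\A[g\nu]-v\|_\infty\le\eps .
\]
\end{theorem}
\begin{proof}
Take $Q^v_\pm$ from Lemma~\ref{lem:share}, with error $\eps/3$ and placed in the unit balls. The law of $Z$ within each class is nonatomic. So there is a finite-valued Borel function $(\zeta_1,\ldots,\zeta_m)$ of $Z$ whose law given $Y=y$ is the mixing law of $Q_y^v$. By injectivity, $\zeta_i$ is a Borel function of $\phi_i(Z)$. Its level sets contain disjoint compact sets that carry almost all the probability.

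Let $\widehat\zeta_i(x)$ label the compact set nearest to $x$. For a suitable choice of these sets and all small $\sigma$, the probability that some $\widehat\zeta_i(D_i)$ differs from $\zeta_i$ is as small as we wish in both classes. The channel $K_i(x,\cdot)=\pi_{i,\widehat\zeta_i(x)}$ then satisfies $\|K\nu-\lambda^v\|\le\eps/3$. Apply Lemma~\ref{lem:bij} with error $\eps/3$.
\end{proof}

For three domains, four coordinates in each are enough to approximate any monotone table of accuracies between chance and perfection. For many domains, exponential dimension cannot be avoided.

\begin{proposition}[Scale or dimension must be exponential]
Let $d=\sum_id_i$ and $0<\delta\le1$. Suppose that each $\{0,1\}$-valued monotone profile $v$ has a recoding with $\|G_\cL[g\nu]-\delta v\|_\infty\le\delta/4$. Then $d/\delta\ge2^{cm}$ for an absolute constant $c>0$.
\end{proposition}
\begin{proof}
By uniform convergence for halfspaces \cite{vapnik}, some $n=(d/\delta)^{O(1)}$ points from each recoded class reproduce all gains within $\delta/8$. So $v$ is determined by which dichotomies of these $2n$ points are affine on each coalition. These are determined by the signs of the minors of the $2n\times(d+1)$ data matrix with a constant column appended.

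A list of $s$ polynomials of degree at most $k$ in $p$ variables has at most $O(sk)^p$ sign patterns \cite{pollack}. Here $s\le2^{2n+d+1}$, $k\le d+1$ and $p=2nd$, so there are at most $2^{(d/\delta)^{O(1)}}$ patterns. There are at least $2^{\binom m{\lfloor m/2\rfloor}}$ profiles $v$, and comparing the two counts gives the claim.
\end{proof}

\section{Discussion and Conclusion}
The separation found in \cite{cfd} extends to the entire contribution system. For a generic source, lossless recoding produces every strictly monotone profile up to scale. For every source, it produces every ranking under the affine learner. Moving to a larger model of bounded capacity does not remove the effect for generic sources. An ablation therefore describes a particular encoding together with a particular learner. Its ratios and rankings can be attributed to the domains themselves only under further assumptions, such as a restriction on the encodings or evidence that the learner is close to Bayes optimal.

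The results concern population optima for binary labels. The recodings are built from the source law and the declared family, and they may be complicated. Outside Theorem~\ref{thm:full}, the scale $\delta$ may be very small. We have not determined the best scale for a given source, the exact reachable cone of each low-rank source, or what can be reached by coordinatewise monotone maps such as the cubic map used in \cite{cfd}.

\end{document}
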